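\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newcommand{\e}{{\rm e}}
\newcommand{\im}{{\rm i}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Bcal}{{\mathcal B}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Gcal}{{\mathcal G}}
\newcommand{\Hcal}{{\mathcal H}}
\newcommand{\Lcal}{{\mathcal L}}
\newcommand{\Ncal}{{\mathcal N}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\X}{{\bm X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Maximum likelihood tuning of Gaussian kernels for portfolio valuation: a logarithmic barrier and a remedy}
\author{Claude}
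\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel estimators of the value process of a portfolio are tuned in practice by maximizing the Gaussian process likelihood of $n$ noise-free simulations. We show that, for Gaussian kernels and Gaussian sampling, this rule converges at best like a negative power of $\log n$. The result holds for bounded payoffs of finite exact smoothness that do not vanish in the tails, when the length scale is free and the regularization parameter is searched down to $n^{-A}$, for any sufficiently large constant $A$. For nonnegative payoffs it holds at every date after the initial one. At maturity, a version holds for every H\"older continuous input density with exponentially bounded tails. The fault lies with the likelihood: the best tuning of the same estimator has a polynomial rate, whose exponent we determine. We also give a remedy. Under an explicit lower bound on the length scale, maximum likelihood attains the optimal noise-free rate, up to logarithms, if the sampling variance is a large multiple of $\log n/\log\log n$. No variance of smaller order gives a polynomial rate.
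\end{abstract}

\section{Introduction}\label{secintro}

A bank or an insurer that wants to measure or hedge the risk of a portfolio needs its value at future dates as a function of the economic scenario. Let the scenario $X=(X_1,\dots,X_T)$ consist of independent standard Gaussian vectors in $\R^d$. Its distribution is $\Q=\Ncal(0,I_D)$, where $D=dT$, and it generates a filtration $(\Fcal_t)$ with trivial $\Fcal_0$. If $f(X)$ is the discounted cumulative cash flow, the value process is
\[ V_t=\E_\Q[f(X)\mid\Fcal_t],\quad t=0,\dots,T.\]
The payoff $f$ can be evaluated without noise, but every evaluation is expensive.

Boudabsa and Filipovi\'c \cite{BF22} learn all of $V$ from one regression. They draw an i.i.d.\ sample $\X=(X^{(1)},\dots,X^{(n)})$ from $\widetilde\Q=\Ncal(0,bI_D)$, for some sampling variance $b=1/(1-2\gamma)\ge1$. Its density with respect to $\Q$ is $w(x)=b^{-D/2}\e^{\gamma\|x\|^2}$. They take the reproducing kernel Hilbert space $\Hcal_{\alpha,\beta}$, with norm $\|\cdot\|_{\alpha,\beta}$, of the kernel
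\[ k(x,y)=\e^{-\alpha\|x-y\|^2+\beta x^\top y},\]
and compute the solution $f_\X$ to
\begin{equation}\label{KRR}
 \Rcal=\min_{h\in\Hcal_{\alpha,\beta}}\big(\|f-h\|_\X^2+\lambda\|h\|_{\alpha,\beta}^2\big),\qquad \|g\|_\X^2=\frac1n\sum_{i=1}^n\frac{g(X^{(i)})^2}{w(X^{(i)})}.
\end{equation}
The estimated value process $V_{\X,t}=\E_\Q[f_\X(X)\mid\Fcal_t]$ has a closed form, and Doob's inequality gives
\begin{equation}\label{doob}
 \|f-f_\X\|_{2,\Q}\le\big\|\max_t|V_t-V_{\X,t}|\big\|_{2,\Q}\le2\|f-f_\X\|_{2,\Q}.
\end{equation}

The theorems of \cite{BF22} bound the sample error for fixed $(\alpha,\beta,\lambda)$. In the experiments, these hyperparameters are chosen by maximizing the marginal likelihood of a Gaussian process model. For $b=1$ and $\beta=0$ this is the standard form of Gaussian process regression, with a squared exponential kernel and a fitted noise variance, or nugget \cite[Chapter~5]{RW06}. Fitting a nugget is also recommended for deterministic simulators \cite{GL12}.

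At what rate does the method, as it is actually run, converge to $V$? Consider a bounded payoff of exact smoothness $s$ that does not vanish in the tails. Precise conditions follow below; a kink gives $s=3/2$ and a jump gives $s=1/2$. Let $\lambda$ range over $[n^{-A},\infty)$, for any constant $A>1+2s/D$. We prove the following, with probability tending to one.
\begin{enumerate}
\item For fixed $b$ and unrestricted $\alpha$, every maximizer of the likelihood has an error of at least $(\log n)^{-C}$ at maturity. If $f\ge0$, the same is true at every date $t\ge1$ (Theorem~\ref{thmlog}).
\item For fixed $b$, the best choice of hyperparameters gives the error $n^{-sb/(2s+Db)+o(1)}$ in \eqref{doob}. This is both an upper and a lower bound (Theorem~\ref{thmbest}).
\item Restrict the search to $\alpha\le n^{2/D}(\log n)^{-12}$. If $b=o(\log n/\log\log n)$, maximum likelihood still has no polynomial rate. If $b$ is a large multiple of $\log n/\log\log n$, it attains the optimal rate $n^{-s/D}$ up to logarithms, without knowledge of $s$ (Theorem~\ref{thmwide}).
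\end{enumerate}
Thus the likelihood turns a problem of polynomial sample size into one that needs $\exp(\varepsilon^{-1/C})$ samples for accuracy $\varepsilon$. Averaging over a diffuse prior on the hyperparameters does not help (Corollary~\ref{corbayes}). The failure is also not special to Gaussian inputs. It occurs for every H\"older continuous input density with exponentially bounded tails, including those with compact support (Theorem~\ref{thmdens}).

The mechanism is as follows. With a fitted nugget, the negative log-likelihood per observation is the logarithm of the training error plus a penalty. The penalty remains bounded until the model has nearly $n$ degrees of freedom. Without noise, the logarithm keeps falling as the length scale $\alpha^{-1/2}$ shrinks. So the likelihood drives the length scale down to the typical distance between sample points, up to logarithms. Wherever the sampling density is smaller than typical by a power of $\log n$, the kernel no longer bridges the gaps, and the estimator is essentially zero. These scenarios have a probability that is only logarithmically small.

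Our results should be compared with three strands of literature. First, Gaussian kernels with a \emph{fixed} length scale give logarithmic rates for nonsmooth targets \cite{SZ03,VZ11}. For noisy data, learning the length scale is the known cure \cite{VZ09,HS21}; see \cite{RS17} for a general theory of the marginal likelihood. We show that this cure overshoots when there is no noise. Second, the marginal likelihood can be suboptimal when the target is smoother than the prior \cite{Wah85,SVZ13}, but the rates there remain polynomial. Third, for noise-free data on bounded domains, \cite{XS17,KWTOS20} analyze the estimated amplitude, \cite{Tec20} treats estimated hyperparameters that stay in a compact set, and \cite{KO23} shows that the estimated length scale can be infinite. More recently, \cite{PK26} studies the estimated length scale of the Gaussian kernel for a fixed univariate function, \cite{QBL26} finds sharp rates for the hyperparameters in the well-specified model, and \cite{KO26} criticizes the rapid decay of the conditional variance. Practitioners have observed that a kink makes the fitted length scale shrink and the fit revert to zero \cite{Duv}. We know of no earlier theorem that turns this observation into the loss of every polynomial rate.

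Some of our tools are standard. The approximants in Lemma~\ref{lemdirect} are those of \cite{ES13}. Lemma~\ref{lemsampling} combines local polynomial approximation, as used for sampling inequalities in \cite{RZ10}, with the matrix Chernoff argument of \cite{CDL13,CM17}.

We write $\|\cdot\|_{p,\Q}$ for the norm of $L^p_\Q$, and $\|\cdot\|_{L^2(B)}$ for the norm with respect to Lebesgue measure on $B$. The Lebesgue densities of $\Q$ and $\widetilde\Q$ are $q$ and $\widetilde q$. The closed ball of radius $R$ around $x$ is $B(x,R)$, and $B_R=B(0,R)$. Probability and expectation over the sample are $\bm Q$ and $\bm E$. A statement holds \emph{with high probability} if it holds on events whose $\bm Q$-probability tends to one. Constants $c,C>0$ may change from line to line. They may depend on $f$, $D$ and the other fixed data, but not on $n$ or the hyperparameters. Inequalities that involve $n$ are asserted for all sufficiently large $n$.

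Section~\ref{secapprox} gives direct and inverse approximation bounds. Section~\ref{secsample} studies the estimator for arbitrary hyperparameters. Section~\ref{secML} contains the lower bounds for maximum likelihood, and Section~\ref{secwide} the remedy. Section~\ref{secex} applies the results to the options of \cite{BF22}, and Section~\ref{secconc} lists what remains open. Facts about Gaussian kernels are in Appendix~\ref{secfacts}, and the proofs are in Appendix~\ref{secproofs}.

\section{Approximation}\label{secapprox}

We assume throughout that $f:\R^D\to\R$ is measurable and that $|f(x)|\le C\e^{C\|x\|}$. We fix $s>0$, an integer $m>s$ and a closed ball $B$. The differences and the local modulus of smoothness of $f$ are
\[ \Delta_u^mf(x)=\sum_{j=0}^m(-1)^{m-j}\binom mj f(x+ju),\qquad \omega(r)=\sup_{\|u\|\le r}\|\Delta_u^mf\|_{L^2(B)}.\]

\begin{definition}
The payoff $f$ has \emph{smoothness $s$} if
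\begin{equation}\label{smooth}
 \|\Delta_u^mf\|_{L^2(B_R)}\le C\e^{CR}\|u\|^s\quad\text{for all $R\ge1$ and $\|u\|\le1$.}
\end{equation}
It has \emph{exact smoothness $s$} if, in addition, $\omega(r)\ge cr^s$ for all small $r>0$.
\end{definition}

Condition \eqref{smooth} is Besov regularity of type $B^s_{2,\infty}$, with constants that may grow exponentially. Exactness requires that $f$ is no smoother on one ball, which can be located anywhere. Smoothness gives the following approximants.

\begin{lemma}\label{lemdirect}
Let $f$ have smoothness $s$. For every $a\ge2$ there is a function $h_a$ such that
\[ \|f-h_a\|_{2,\Q}\le Ca^{-s/2},\qquad \|h_a\|_{\alpha,0}^2\le C\alpha^{D/2}\int_{\|x\|\le C\sqrt{\log a}}f(x)^2\,dx\quad\text{for all $\alpha\ge a$.}\]
\end{lemma}

For the converse we need a bound on the norm. We fix a constant $A$ and a sequence $L=L_n$ with
\begin{equation}\label{assL}
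 A>1+2s/D,\qquad A\log n\le L\le n^{o(1)}.
\end{equation}
The smallest admissible regularization parameter will be $\e^{-L}$. The main case is $L=A\log n$. We define
\[ \Bcal(a)=\bigcup_{0<\alpha\le a,\ 0\le\beta\le1/4}\{h\in\Hcal_{\alpha,\beta}:\|h\|_{\alpha,\beta}\le\e^L\},\qquad \Gcal(a)=\{h-h':h,h'\in\Bcal(a)\}.\]
For $2\le a\le n^{2/D}$, Lemma~\ref{lemdirect} gives $\|h_a\|^2_{a,0}\le n^{1+o(1)}$, and hence $h_a\in\Bcal(a)$. We also fix a closed ball $B'$ that contains $B$ in its interior.

\begin{lemma}\label{leminverse}
Let $f$ have smoothness $s$. There are constants $a_0\ge2$ and $r_0\in(0,1]$ such that the following hold for all $a\in[a_0,n^{2/D}]$ and $h\in\Bcal(a)$.
\begin{enumerate}
\item[(i)] If $0<r\le r_0$ and $\omega(r)\ge2^{m+1}(\|f-h\|_{L^2(B')}+\e^{-L})$, then $r\sqrt a\ge L^{-C}(\omega(r)/r^s)^{1/(m-s)}$.
\item[(ii)] If $f$ has exact smoothness $s$, then $\|f-h\|_{L^2(B')}\ge L^{-C}a^{-s/2}$.
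\end{enumerate}
\end{lemma}

\section{Sample estimation}\label{secsample}

The sampling variance may depend on $n$, subject to $1\le b=O(L)$. The hyperparameters $\theta=(\alpha,\beta,\lambda,\sigma)$ range over the set $\Theta_n$ given by
\begin{equation}\label{Theta}
 0<\alpha\le\overline\alpha,\qquad 0\le\beta\le\overline\beta,\qquad\lambda\ge\e^{-L},\qquad\sigma\in\Sigma .
\end{equation}
Here $\overline\alpha$ and $\overline\beta$ are any sequences with
\[ n^{2/D}(\log n)^{-12}\le\overline\alpha\le\infty,\qquad 0\le\overline\beta\le\min(\gamma,1/4),\]
where $\overline\alpha=\infty$ means that $\alpha$ is unrestricted. The condition $\beta\le\gamma$ is also imposed in \cite{BF22}. The amplitude $\sigma$ enters the likelihood but not $f_\X$. It is either fixed, $\Sigma=\{1\}$, or fitted, $\Sigma=(0,\infty)$. We suppress the dependence of $f_\X$ on $\theta$.

We have $\bm E\|g\|_\X^2=\|g\|_{2,\Q}^2$ for every $g$. Markov's inequality and the choice $h=0$ in \eqref{KRR} show that, with high probability,
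\begin{equation}\label{basic}
 \Rcal\le\|f\|_\X^2\le n,\quad\text{and hence}\quad f_\X\in\Bcal(\alpha),\quad\text{for all $\theta\in\Theta_n$.}
\end{equation}

The behavior of $f_\X$ near $x$ is governed by $n\alpha^{-D/2}\widetilde q(x)$, the expected number of sample points in a cube whose side is one length scale. In the next two lemmas, $a=a_n$ is a deterministic sequence with $n^c\le a\le n^{2/D}$. Where the sample is dense, the training error controls the true error.

\begin{lemma}\label{lemsampling}
Let $G=G_n\subset B_{5\sqrt L}$ be a deterministic ball on which $na^{-D/2}\widetilde q\ge L^{2D+2}$. With high probability,
\[ \|g1_G\|_{2,\Q}\le\sqrt2\,\|g\|_\X+\e^{-L}\quad\text{for all $g\in\Gcal(a)$.}\]
\end{lemma}

Where the sample is sparse, the estimator collapses. Define
\begin{equation}\label{defR}
 R_a=1+\sqrt{2b\log(L^{2D+2}na^{-D/2})},\qquad \Omega_a=\{x:R_a<\|x\|\le5\sqrt L\},\qquad\varrho=L^2/\sqrt a,
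\end{equation}
and let $\overline f(x)$ be the average of $|f|$ over $B(x,\varrho)$.

\begin{lemma}\label{lemcollapse}
\begin{enumerate}
\item[(i)] There is a random function $Z\ge0$ such that, with high probability, $|f_\X|\le Z+\e^{-L}$ on $\Omega_a$ for all $\theta\in\Theta_n$ with $\alpha\ge a$. For $x\in\Omega_a$ it satisfies
\[ \bm Q[Z(x)\ne0]\le CL^{-2},\qquad\bm E[Z(x)]\le CL^{-2}(\overline f(x)+\e^{-L}).\]
\item[(ii)] Let $1\le t\le T$ and $F=\{x:\|(x_1,\dots,x_t)\|>R_a\}$. With high probability,
\[ \|f_\X1_F\|_{1,\Q}\le\tfrac12\|f1_F\|_{1,\Q}+3a^{-1/4}\quad\text{for all $\theta\in\Theta_n$ with $\alpha\ge a$.}\]
\end{enumerate}
\end{lemma}

It is easy to see that $f_\X$ is negligible between distant sample points. The bound on $\bm E[Z(x)]$ says more: the peaks of $f_\X$ near clusters of sample points are too small to make up for the missing mass. This is what lets us pass from $f_\X$ to its conditional expectations.

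These lemmas determine the best rate of the estimator for a fixed sampling measure.

\begin{theorem}\label{thmbest}
Let $b$ be fixed, let $f$ have smoothness $s$, and put $a=n^{2b/(2s+Db)}$.
\begin{enumerate}
\item[(i)] The choice $\alpha=a$, $\beta=0$, $\lambda=a^{-s-D/2}$ satisfies \eqref{Theta}. With high probability, it gives
\[\|f-f_\X\|_{2,\Q}\le n^{-sb/(2s+Db)+o(1)}.\]
\item[(ii)] Assume that $f$ has exact smoothness $s$ and that
\begin{equation}\label{tail2}
 \E_\Q[f(X)^21_{\{\|X\|>R\}}]\ge\e^{-R^2/2-CR}\quad\text{for all large $R$.}
\end{equation}
With high probability, $\|f-f_\X\|_{2,\Q}\ge n^{-sb/(2s+Db)-o(1)}$ for all $\theta\in\Theta_n$ simultaneously.
\end{enumerate}
\end{theorem}

The exponent increases with $b$ and tends to $s/D$. This agrees with the benefit of $\gamma>0$ that was observed numerically in \cite{BF22}.

\section{Maximum likelihood}\label{secML}

Define $\bm f_i=f(X^{(i)})/\sqrt{w(X^{(i)})}$ and $\bm K_{ij}=k(X^{(i)},X^{(j)})/\sqrt{w(X^{(i)})w(X^{(j)})}$. Gaussian process regression models $\bm f$ as a draw from $\Ncal(0,\sigma^2(\bm K+n\lambda I_n))$. The likelihood is $(2\pi)^{-n/2}\e^{-n\Lcal(\theta)/2}$. Since the minimum in \eqref{KRR} equals $\Rcal=\lambda\bm f^\top(\bm K+n\lambda I_n)^{-1}\bm f$, we have
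\begin{equation}\label{lik}
 \Lcal(\theta)=\frac{\Rcal}{n\lambda\sigma^2}+\log(n\lambda\sigma^2)+\frac1n\log\det\Big(I_n+\frac{\bm K}{n\lambda}\Big)\ \ge\ 1+\log\Rcal .
\end{equation}

\begin{definition}
We call $\theta\in\Theta_n$ a \emph{maximum likelihood parameter} if $\Lcal(\theta)\le\inf_{\Theta_n}\Lcal+1$.
\end{definition}

This includes every parameter whose likelihood is within a factor $\e^{n/2}$ of the supremum. Such parameters exist unless $\bm f=0$. To cover both kinds of amplitude at once, we put
\[ M=\begin{cases}L,&\text{if $\sigma$ is fitted or $f$ has at most polynomial growth,}\\ L\,\e^{\sqrt{\log n}},&\text{otherwise.}\end{cases}\]
In either case $M=n^{o(1)}$. Our first result on the likelihood says that the selected length scale is at most $M^Cn^{-1/D}$.

\begin{theorem}\label{thmscale}
Let $f$ have exact smoothness $s$. With high probability, every maximum likelihood parameter satisfies $\alpha\ge n^{2/D}M^{-C}$.
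\end{theorem}

A collapse in the tails does no harm if the payoff vanishes there. For a given date $t\in\{1,\dots,T\}$, we therefore assume that
\begin{equation}\label{tail1}
 \E_\Q[|f(X)|1_{\{\|(X_1,\dots,X_t)\|>R\}}]\ge\e^{-CR^2}\ \text{ for all large $R$,}\qquad\text{and either $t=T$ or $f\ge0$.}
\end{equation}
The following is our main result.

\begin{theorem}\label{thmlog}
Let $f$ have exact smoothness $s$, assume \eqref{tail1}, and let $b\log M=o(\log n)$. With high probability, every maximum likelihood parameter satisfies
\begin{equation}\label{eqlog}
 \|V_t-V_{\X,t}\|_{2,\Q}\ge\|V_t-V_{\X,t}\|_{1,\Q}\ge M^{-Cb}.
\end{equation}
In particular, if $b$ is fixed and $M=L=A\log n$, the error is at least $(\log n)^{-C}$.
\end{theorem}

Exact smoothness prescribes the size of $\omega$ at all small scales. If one only wants to rule out polynomial rates, it suffices that $s$ is the critical exponent of $f$.

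\begin{theorem}\label{thmnorate}
Assume that $f$ has smoothness $s'$ for every $s'\in(0,s)$, and that $\limsup_{r\to0}\omega(r)/r^{s'}=\infty$ for every $s'>s$. Assume \eqref{tail1} and let $b$ be fixed. Then for every $\varepsilon>0$ there is a sequence of sample sizes along which, with high probability, every maximum likelihood parameter satisfies $\|V_t-V_{\X,t}\|_{1,\Q}\ge n^{-\varepsilon}$.
\end{theorem}

Instead of maximizing the likelihood, one can average $f_\X$ over the posterior distribution of $\theta$, which is proportional to $\e^{-n\Lcal(\theta)/2}\,\Pi_n(d\theta)$ for some prior $\Pi_n$ on $\Theta_n$.

\begin{corollary}\label{corbayes}
In the setting of Theorem~\ref{thmlog}, let $\overline\beta=0$. Assume that, under $\Pi_n$, the vector $(\log\alpha,\log\lambda,\log\sigma)$ has a density of at least $\e^{-n}$ on the set where $1\le\alpha\le n^{2/D}(\log n)^{-12}$, $n^{-A}\le\lambda\le1$ and $1\le\sigma\le n$. The last coordinate is omitted if $\Sigma=\{1\}$. Then, with high probability, the posterior mean of $V_{\X,t}$ also satisfies \eqref{eqlog}.
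\end{corollary}

We close this section with ordinary Gaussian process regression under other input distributions. In the next theorem only, $\Q$ need not be Gaussian.

\begin{theorem}\label{thmdens}
Let $\widetilde\Q=\Q$ have a density $q$ that is H\"older continuous on $\R^D$, positive on $B$, and bounded by $C\e^{-c\|x\|}$. Let $w=1$ and $\overline\beta=0$. Let $f$ be bounded and of exact smoothness $s$, with $R^C$ in place of $\e^{CR}$ in \eqref{smooth}, and assume that $|f|\ge c$ on $\{0<q<c\}$. With high probability, every maximum likelihood parameter satisfies $\|f-f_\X\|_{1,\Q}\ge L^{-C}$.
\end{theorem}

An example is $D=1$, $q(x)=\frac34(1-x^2)^+$ and $f(x)=\min(|x|,2)$. The uniform distribution on a cube is not covered, because its density takes no small positive values.

\begin{remark}
A fixed upper bound on $\alpha$, which \eqref{Theta} excludes, is no way out. For a payoff of exact smoothness $s$, Lemma~\ref{leminverse}(ii) then gives $\|f-f_\X\|_{2,\Q}\ge L^{-C}$ on the event \eqref{basic}, whatever the tuning rule.
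\end{remark}

\section{Choice of the sampling measure}\label{secwide}

The change of measure in \cite{BF22} serves to make the payoff and the kernel bounded. It can also move the region of collapse to scenarios that are negligible under $\Q$.

\begin{theorem}\label{thmwide}
Let $L=A\log n$ and $\overline\alpha=n^{2/D}(\log n)^{-12}$, and let
\[ 13A\,\frac{\log n}{\log\log n}\le b=O(\log n).\]
If $f$ has smoothness $s<D(A-1)/2$, then, with high probability, every maximum likelihood parameter satisfies
\[ \big\|\max_t|V_t-V_{\X,t}|\big\|_{2,\Q}\le M^Cn^{-s/D}.\]
\end{theorem}

The procedure uses neither $s$ nor a validation sample, and $V_\X$ keeps its closed form. The exponent is optimal. No method based on $n$ function values has a worst-case $L^2$-error of smaller order than $n^{-s/D}$ over the unit ball of $s$-H\"older functions supported in a cube, see \cite{Nov88}.

Theorem~\ref{thmlog} applies to the same search set. So let $f$ have exact smoothness $s$ and satisfy \eqref{tail1}, and let $M=L$. Then the error is at least $n^{-o(1)}$ whenever $b=o(\log n/\log\log n)$. The two theorems therefore identify $\log n/\log\log n$ as the critical order of the sampling variance.

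\section{Examples}\label{secex}

Consider the Black--Scholes model with independent stocks, zero interest rate, and unit initial prices and strike, as in \cite[Section~6]{BF22}. The log-price $\log S_{i,t}$ is an affine function, with positive coefficients, of the $i$th coordinates of $X_1,\dots,X_t$. The three payoffs studied there are
\begin{itemize}
\item the min-put $(1-\min_iS_{i,T})^+$;
\item the max-call $(\max_iS_{i,T}-1)^+$;
\item the barrier reverse convertible $1-1_{\{\min_{i,t}S_{i,t}\le0.6\}}(1-\min_iS_{i,T})^+$.
\end{itemize}
Each has the form $c_1+c_2\e^{v^\top x}$ on every cell of a finite arrangement of hyperplanes. We take $m=2$ and verify our assumptions.

At distance more than $2\|u\|$ from the hyperplanes, $|\Delta_u^2f(x)|\le C\e^{C\|x\|}\|u\|^2$. The rest of $B_R$ has volume at most $CR^{D-1}\|u\|$. On it, $|\Delta_u^2f(x)|$ is at most $C\e^{C\|x\|}\|u\|$ for the first two payoffs, which are continuous, and at most $C$ for the third. This gives \eqref{smooth} with $s=3/2$ and $s=1/2$, respectively.

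Now center a small ball $B$ at a point that lies on exactly one hyperplane and at which the normal derivative of $f$, respectively $f$ itself, jumps. Let $u$ be normal to this hyperplane with $\|u\|=r$. Then $|\Delta_u^2f|\ge cr$, respectively $|\Delta_u^2f|\ge c$, on the intersection of $B$ with a slab of width $r$ next to the hyperplane. So the smoothness is exact.

Finally, let the first coordinate of $X_1$ be below $-R$ for the min-put and above $R$ for the other two payoffs, and let all other coordinates of $X$ lie in $[0,1]$. For large $R$ we have $f\ge c$ on this event, whose probability is at least $cR^{-1}\e^{-R^2/2}$. As $f\ge0$, both \eqref{tail2} and \eqref{tail1} hold, the latter for all $t\ge1$.

Let $L=A\log n$ and let $b$ be fixed. By Theorem~\ref{thmlog}, maximum likelihood has an error of at least $(\log n)^{-C}$ at every date $t\ge1$. The one exception is the max-call with fixed amplitude, for which our lower bound is $\e^{-C\sqrt{\log n}}$. Table~\ref{tab} compares the exponents. It includes a plain put, for which the contrast is largest.

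\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Payoff & $D$ & $s$ & Likelihood, $b=1$ & Best tuning, $b=1$ & Likelihood, Theorem~\ref{thmwide}\\
\hline\hline
Put & 1 & $3/2$ & 0 & $3/8$ & $3/2$\\
Min-put, max-call & 12 & $3/2$ & 0 & $1/10$ & $1/8$\\
Barrier reverse convertible & 36 & $1/2$ & 0 & $1/74$ & $1/72$\\
\hline
\end{tabular}
\caption{Exponents of convergence of the error \eqref{doob}. The entry 0 means that there is no polynomial rate.}\label{tab}
\end{table}

The experiments in \cite{BF22} use $n=2\times10^4$. They search $\lambda$ down to $10^{-12}\approx n^{-2.8}$ and $\alpha$ up to $83>n^{2/D}$, in line with \eqref{Theta}. Our results are asymptotic, however, and their constants depend on $D$. They do not contradict the accuracy reported at that sample size. They limit what further simulation can achieve.

\section{Conclusion}\label{secconc}

For noise-free payoffs of finite exact smoothness, the marginal likelihood selects a Gaussian kernel that is too narrow for the less densely sampled scenarios. Unless the payoff vanishes there, the estimator loses every polynomial rate, although other hyperparameters in the same search set have one. Widening the sampling distribution, together with a mild bound on the length scale, restores the optimal exponent.

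Several questions remain open. Our lower bounds concern one common length scale and a zero prior mean, and they require $\log(1/\lambda)\le n^{o(1)}$, which excludes exact interpolation. They do not cover the initial price $V_0$. We have not determined the power of $\log n$ in Theorem~\ref{thmlog}, nor shown that the estimator is consistent in that setting. We also do not know whether the bound on $\alpha$ in Theorem~\ref{thmwide} can be dropped.

\appendix

\section{Some facts about Gaussian kernels}\label{secfacts}

\subsection{The reproducing kernel Hilbert spaces}

We refer to \cite[Section~4.4]{SC08} for background. The space $\Hcal_{\alpha,0}$ and its norm are invariant under translations and rotations. It has the orthonormal basis
\[ e_\mu(x)=\sqrt{(2\alpha)^{|\mu|}/\mu!}\;x^\mu\e^{-\alpha\|x\|^2},\quad\mu\in\N_0^D.\]
Let $\phi_\alpha$ be the density of $\Ncal(0,I_D/(4\alpha))$. Then $\e^{-\alpha\|x-y\|^2}=(\pi/\alpha)^{D/2}\int\phi_\alpha(x-z)\phi_\alpha(y-z)\,dz$. Hence $\Hcal_{\alpha,0}$ consists of the functions $h=\phi_\alpha*g$ with $g\in L^2(\R^D)$, and
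\begin{equation}\label{conv}
 \|h\|_{\alpha,0}^2=(\alpha/\pi)^{D/2}\|g\|_{L^2(\R^D)}^2\ge(\alpha/\pi)^{D/2}\|h\|_{L^2(\R^D)}^2 .
\end{equation}
Since
\begin{equation}\label{factor}
 k(x,y)=\e^{\beta\|x\|^2/2}\,\e^{-(\alpha+\beta/2)\|x-y\|^2}\,\e^{\beta\|y\|^2/2},
\end{equation}
multiplication by $\e^{\beta\|x\|^2/2}$ is an isometry from $\Hcal_{\alpha+\beta/2,0}$ onto $\Hcal_{\alpha,\beta}$. Expanding in the basis and using the Cauchy--Schwarz inequality, we see that every $h\in\Hcal_{\alpha,\beta}$ extends to an entire function with
\begin{equation}\label{entire}
 |h(x+\im y)|\le\e^{(2\alpha+\beta/2)\|y\|^2+\beta\|x\|^2/2}\|h\|_{\alpha,\beta}.
\end{equation}
For $h\in\Bcal(a)$, with any $a$, this gives $h^2q\le\e^{2L-\|x\|^2/4}$. The same inequality holds for $h=f$. As $\int_{\|x\|>5\sqrt L}\e^{-\|x\|^2/4}dx\le C\e^{-5L}$, we obtain in both cases
\begin{equation}\label{far}
 \|h1_{\{\|x\|>5\sqrt L\}}\|_{2,\Q}\le\e^{-L}.
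\end{equation}

\subsection{Local polynomial approximation}

All cubes have sides parallel to the axes.

\begin{lemma}\label{lempoly}
Let $a\ge1$, $\alpha\le a$, $\beta\le1/4$ and $h\in\Hcal_{\alpha,\beta}$. Let $I$ be a cube with center $x_0$ and side at most $3/\sqrt a$. For every $p\in\N$ there is a polynomial $P$ of degree less than $p$ with
\[ \sup_I|h-P|\le C\e^{\beta\|x_0\|^2-p}\|h\|_{\alpha,\beta}.\]
In particular, if $\|x_0\|\le6\sqrt L$ and $p=\lceil13L\rceil$, every $g\in\Gcal(a)$ is within $\e^{-2L}$ of such a polynomial on $I$.
\end{lemma}

\begin{proof}
Let $x\in I$. By \eqref{entire}, the entire function $\zeta\mapsto h(x_0+\zeta(x-x_0))$ is bounded by $C\e^{\beta\|x_0\|^2}\|h\|_{\alpha,\beta}$ on $|\zeta|\le\e$. Cauchy's estimates give the claim for the Taylor polynomial of $h$ at $x_0$. For $g\in\Gcal(a)$ the resulting bound is $C\e^{9L-13L+L}\le\e^{-2L}$.
\end{proof}

A polynomial $P$ of degree less than $p$ on a cube $I$ of side $\delta$ satisfies
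\begin{equation}\label{polyineq}
 \sup_IP^2\le p^{2D}\delta^{-D}\int_IP^2dx,\qquad\sup_I|\partial_jP|\le2p^2\delta^{-1}\sup_I|P|.
\end{equation}
The first inequality follows by expansion in Legendre polynomials. The second is A.~A.~Markov's inequality.

\subsection{Cardinal functions}

\begin{lemma}\label{lemcardinal}
Let $z_0,\dots,z_N\in\R^D$ be distinct. There is $u\in\Hcal_{\alpha,0}$ with $u(z_0)=1$, with $u(z_j)=0$ for $j\ge1$, and with
\[ \|u\|_{\alpha,0}\le\prod_{j=1}^N\Big(1+\frac{\sqrt{N/(2\alpha)}}{\|z_j-z_0\|}\Big).\]
\end{lemma}

\begin{proof}
We may assume $z_0=0$. Take $u(x)=e_0(x)\prod_{j}(1-x^\top z_j/\|z_j\|^2)$. Multiplication by the first coordinate maps $e_\mu$ to $\sqrt{(\mu_1+1)/(2\alpha)}\,e_{\mu+(1,0,\dots,0)}$. It therefore has norm at most $\sqrt{N/(2\alpha)}$ on the span of $\{e_\mu:|\mu|<N\}$. By rotation invariance the same is true of multiplication by $x^\top z_j/\|z_j\|$. Apply this to one factor at a time.
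\end{proof}

\subsection{A matrix Chernoff bound}

Let $Y_1,\dots,Y_n$ be independent positive semidefinite $N\times N$ matrices with $\|Y_i\|\le\tau$ whose expectations sum to $I_N$. By \cite[Theorem~1.1]{Tro12},
\begin{equation}\label{chernoff}
 \bm Q\big[\lambda_{\min}(Y_1+\dots+Y_n)\le1/2\big]\le N\e^{-1/(8\tau)}.
\end{equation}

\section{Proofs}\label{secproofs}

We use without comment that $1/w\le b^{D/2}\le CL^{D/2}$ and $\e^{-L}\le n^{-1-2s/D}$.

\subsection{Proof of Lemma~\ref{lemdirect}}

Let $U\sim\Ncal(0,I_D/(4a))$, and define
\[ S_ag=\sum_{j=1}^m(-1)^{j+1}\binom mj\E[g(\cdot+jU)],\quad\text{so that}\quad g-S_ag=(-1)^m\E[\Delta_U^mg].\]
Set $h_a=S_a(f1_{B_\rho})$ with $\rho=C_0\sqrt{\log a}$. For $\alpha\ge a$ and $j\ge1$, the law of $jU$ is the convolution of $\phi_\alpha$ with a probability measure. So \eqref{conv} and Young's inequality give the bound on $\|h_a\|_{\alpha,0}$.

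Summing \eqref{smooth} over spherical shells of unit width gives $\|\Delta_u^mf\|_{2,\Q}\le C\|u\|^s$ for $\|u\|\le1$. For $\|u\|>1$, the growth bound on $f$ gives $\|\Delta_u^mf\|_{2,\Q}\le C\e^{C\|u\|}$. Minkowski's inequality yields
\[ \|f-S_af\|_{2,\Q}\le C\,\E[\|U\|^s\e^{C\|U\|}]\le Ca^{-s/2}.\]
For independent $X\sim\Q$ and $j\le m$, the vector $X+jU$ is centered Gaussian with covariance at most $(1+m^2)I_D$. By the inequalities of Jensen and Cauchy--Schwarz,
\[ \|S_af-h_a\|_{2,\Q}^2\le C\max_j\E[f(X+jU)^21_{\{\|X+jU\|>\rho\}}]\le C\e^{-c\rho^2}.\]
This is at most $Ca^{-s}$ if $C_0$ is large.\qed

\subsection{Proof of Lemma~\ref{leminverse}}

Choose $r_0$ such that $B+B_{mr_0}\subset B'$. Choose $a_0$ such that, for every cube $I$ of side at most $1/\sqrt{a_0}$ that meets $B$, the concentric cube $3I$ of triple side lies in $B'$. We first show that
\begin{equation}\label{bernstein}
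 \|\Delta_u^mg\|_{L^2(B)}\le L^C\big((r\sqrt a)^m\|g\|_{L^2(B')}+\e^{-2L}\big)\quad\text{for $a\ge a_0$, $g\in\Gcal(a)$, $\|u\|\le r\le r_0$.}
\end{equation}
If $mr\sqrt a\ge1$, this follows from $\|\Delta_u^mg\|_{L^2(B)}\le2^m\|g\|_{L^2(B')}$. Otherwise, cover $B$ by grid cubes $I$ of side $1/\sqrt a$. For $x\in I$, the segment from $x$ to $x+mu$ lies in $3I$. Let $P$ be the polynomial of degree less than $p=\lceil13L\rceil$ that Lemma~\ref{lempoly} provides for $g$ on $3I$. By \eqref{polyineq},
\[ \|\Delta_u^mP\|_{L^2(I)}\le Cp^{2m+D}(r\sqrt a)^m\|P\|_{L^2(3I)}.\]
We replace $P$ by $g$ on both sides, using $|g-P|\le\e^{-2L}$, and sum the squares over $I$. Since the cubes $3I$ have bounded overlap, this proves \eqref{bernstein}.

Put $\varepsilon=\|f-h\|_{L^2(B')}$. Let $J\ge0$ be the integer with $2^{-J}a\in[a_0,2a_0)$, so that $J\le C\log n$, and write
\[ h=(h-h_a)+\sum_{j=0}^{J-1}(h_{2^{-j}a}-h_{2^{-j-1}a})+h_{2^{-J}a}.\]
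The first term belongs to $\Gcal(a)$. As $q\ge c$ on $B'$, its norm in $L^2(B')$ is at most $\varepsilon+Ca^{-s/2}$. The remaining terms, indexed by $j=0,\dots,J$, belong to $\Gcal(2^{-j}a)$ and have norm at most $C(2^{-j}a)^{-s/2}$. We apply \eqref{bernstein} to each term and sum the geometric series, using $m>s$. This gives
\[ \omega(r)\le2^m\varepsilon+\e^{-L}+L^C(r\sqrt a)^m(\varepsilon+a^{-s/2}).\]
Under the hypothesis of (i), the first two terms contribute at most $\omega(r)/2$, and $\varepsilon\le\omega(r)\le Cr^s$. If $r\sqrt a\le1$, then $\varepsilon\le Ca^{-s/2}$ and hence $\omega(r)\le L^C(r\sqrt a)^{m-s}r^s$, which is (i). If $r\sqrt a>1$, then (i) follows from $\omega(r)\le Cr^s$.

For (ii), take $r=L^{-C_1}/\sqrt a$. As $\omega(r)\ge cr^s$, the conclusion of (i) fails if $C_1$ is large. So its hypothesis fails, and $\varepsilon+\e^{-L}\ge cr^s$. Since $r^s\ge n^{-s/D-o(1)}$, the term $\e^{-L}$ can be dropped.\qed

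\subsection{Proof of Lemma~\ref{lemsampling}}

Consider the grid cubes $I$ of side $1/\sqrt a$ that meet $G$. On each of them, $q$ and $\widetilde q$ vary by a factor of at most $2$. Each has $\widetilde\Q$-measure at least $1/n$, so there are at most $n$ of them. Let $p=\lceil13L\rceil$. For a polynomial $P$ of degree less than $p$ and $x\in I$, \eqref{polyineq} gives
\[ \frac{P(x)^2}{nw(x)}=\frac{P(x)^2q(x)}{n\widetilde q(x)}\le\frac{4p^{2D}}{L^{2D+2}}\|P1_I\|_{2,\Q}^2\le CL^{-2}\|P1_I\|_{2,\Q}^2 .\]
Let $\psi$ be a column vector formed by an $L^2_\Q$-orthonormal basis of the functions $P1_I$. We apply \eqref{chernoff} to $Y_i=(\psi\psi^\top/(nw))(X^{(i)})$, with $\tau=CL^{-2}$. Outside an event of probability $np^D\e^{-cL^2}\to0$, we obtain $\|P1_I\|_{2,\Q}^2\le2\|P1_I\|_\X^2$ for all $I$ and $P$.

Given $g\in\Gcal(a)$, let $g_0$ equal the polynomial from Lemma~\ref{lempoly} on each of these cubes, and zero elsewhere. Then $|g_0|\le|g|+\e^{-2L}$ everywhere, and
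\[ \|g1_G\|_{2,\Q}\le\|g_0\|_{2,\Q}+\e^{-2L}\le\sqrt2\|g_0\|_\X+\e^{-2L}\le\sqrt2\|g\|_\X+(1+\sqrt2b^{D/4})\e^{-2L}.\]
The last term is at most $\e^{-L}$.\qed

\subsection{Proof of Lemma~\ref{lemcollapse}}

We write $z_i=X^{(i)}$ and $r=\varrho/L=L/\sqrt a$. Note that $\varrho\le n^{-c}$. By \eqref{defR},
\begin{equation}\label{sparse}
 n\varrho^D\widetilde q(y)\le L^{-2}\quad\text{for $\|y\|\ge R_a-1$.}
\end{equation}

\emph{Step 1: a sampling event.} With high probability, \eqref{basic} holds, all sample points are at least $n^{-3}$ apart, and every ball $B(x,\varrho)$ with $x\in\Omega_a$ contains fewer than $\lfloor L\rfloor$ sample points. Indeed, the second property fails with probability at most $Cn^{2-3D}$. If the third fails, some $z_i$ with $\|z_i\|\ge R_a-\varrho$ has $\lfloor L\rfloor-1$ other sample points within distance $2\varrho$. By \eqref{sparse}, this has probability at most $n(CL^{-2})^{\lfloor L\rfloor-1}\to0$. In Steps 2 and 3 we work on this event and take any $\theta\in\Theta_n$ with $\alpha\ge a$.

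\emph{Step 2: the coefficients.} The first order condition for \eqref{KRR} is
\[ f_\X=\sum_{j}\frac{f(z_j)-f_\X(z_j)}{n\lambda w(z_j)}\,k(\cdot,z_j).\]
Put $\alpha'=\alpha+\beta/2$. By \eqref{factor}, we have $f_\X(x)=\e^{\beta\|x\|^2/2}g(x)$, where
\[ g=\sum_jc_j\e^{-\alpha'\|\cdot-z_j\|^2},\qquad c_j=\e^{\beta\|z_j\|^2/2}\,\frac{f(z_j)-f_\X(z_j)}{n\lambda w(z_j)}.\]
Let $y_j=\e^{-\beta\|z_j\|^2/2}f(z_j)$. Then $c_j$ is a positive multiple of $y_j-g(z_j)$. Moreover, $|f(z_j)-f_\X(z_j)|\le n\sqrt{w(z_j)}$ by \eqref{basic}, and $\e^{\beta\|z_j\|^2}\le b^{D/2}w(z_j)$ because $\beta\le\gamma$. Hence
\begin{equation}\label{coef}
 c_jg(z_j)\le c_jy_j,\qquad|c_j|\le b^{D/4}/\lambda\le\e^{2L}.
\end{equation}

\emph{Step 3: one cluster.} Fix $x\in\Omega_a$. Let $S$ be the set of indices of the sample points that can be reached from $x$ through sample points in steps of length at most $r$. Enumerate them such that each lies within distance $r$ of $x$ or of an earlier one. The $l$th then lies in $B(x,lr)$. By Step 1, we have $|S|<L$, and all these points lie in $B(x,\varrho)$.

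Let $g_S$ be the part of the sum $g$ with $j\in S$. All other sample points are farther than $r$ from $x$ and from every $z_i$ with $i\in S$. At these points, therefore, $|g-g_S|\le\eta$, where $\eta=n\e^{2L-L^2}$. With \eqref{coef} we get
\[ \|g_S\|_{\alpha',0}^2=\sum_{i\in S}c_ig_S(z_i)\le\sum_{i\in S}|c_i|(|y_i|+\eta).\]
For $i\in S$, Lemma~\ref{lemcardinal} gives a function $u_i$ with $u_i(z_j)=\delta_{ij}$ for $j\in S$, and
\[ \|u_i\|_{\alpha',0}\le\prod_{j\in S\setminus\{i\}}\chi(z_j-z_i),\qquad\chi(z)=1+\frac r{\max(\|z\|,n^{-3})}.\]
By the reproducing property, $|c_i|=|\langle g_S,u_i\rangle_{\alpha',0}|\le\|g_S\|_{\alpha',0}\|u_i\|_{\alpha',0}$. It follows that
\[ |g_S(x)|\le\|g_S\|_{\alpha',0}\le\sum_{i\in S}(|y_i|+\eta)\|u_i\|_{\alpha',0}.\]
Since $\|x\|\le5\sqrt L$, we have $\e^{\beta\|x\|^2/2}\eta\le\e^{-L}$, and $\e^{\beta\|x\|^2/2}|y_i|\le2|f(z_i)|$ for $i\in S$. As $\chi\ge1$, we conclude that $|f_\X(x)|\le Z(x)+\e^{-L}$, where
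\[ Z(x)=2\sum_{i:\,z_i\in B(x,\varrho)}(|f(z_i)|+\e^{-L})\prod_{j\ne i:\,z_j\in B(x,\varrho)}\chi(z_j-z_i).\]
This function does not depend on $\theta$.

\emph{Step 4: the distribution of $Z$.} The bound on $\bm Q[Z(x)\ne0]$ follows from \eqref{sparse}. For $z\in B(x,\varrho)$ we have
\[ \int_{B(x,\varrho)}(\chi(y-z)-1)\,dy\le Cr\varrho^{D-1}\log n\le C\varrho^D.\]
By independence and \eqref{sparse}, the product in the $i$th term of $Z(x)$ has conditional expectation at most $(1+CL^{-2}/n)^{n-1}\le2$, given $z_i$. Integrating over $z_i$ and using \eqref{sparse} once more gives the bound on $\bm E[Z(x)]$. This proves (i).

\emph{Step 5: proof of (ii).} Let $F'$ be defined like $F$, with $R_a-\varrho$ in place of $R_a$. The norm of a standard Gaussian vector has a bounded density, so $\Q[F'\setminus F]\le C\varrho$. Also, $q(x)\le2q(y)$ for $x\in\Omega_a$ and $y\in B(x,\varrho)$. By Fubini's theorem and the Cauchy--Schwarz inequality,
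\[ \int_{F\cap\Omega_a}\overline f\,d\Q\le2\|f1_{F'}\|_{1,\Q}\le2\|f1_F\|_{1,\Q}+C\sqrt\varrho .\]
Note that $\e^{-L}\le a^{-1/4}=\sqrt\varrho/L$. Part (i) and Markov's inequality show that, with high probability,
\[ \int_{F\cap\Omega_a}Z\,d\Q\le L^{-1}(\|f1_F\|_{1,\Q}+\sqrt\varrho)\le\tfrac12\|f1_F\|_{1,\Q}+a^{-1/4}.\]
On $F\setminus\Omega_a$ we have $\|x\|>5\sqrt L$, and \eqref{far} applies to $f_\X$. This proves (ii).\qed

\subsection{Proof of Theorem~\ref{thmbest}}

The definition of $a$ gives $(na^{-D/2})^b=a^s$ and $a^{-s/2}=n^{-sb/(2s+Db)}$. Also $a\le n^{2/D-c}$.

(i): The parameters satisfy \eqref{Theta} because $\lambda\ge n^{-1-2s/D}$. By Lemma~\ref{lemdirect} and Markov's inequality, $\|f-h_a\|_\X^2\le La^{-s}$ with high probability, and $\|h_a\|_{a,0}^2\le a^{D/2}n^{o(1)}$. Hence $\Rcal\le a^{-s}n^{o(1)}$. Together with \eqref{conv}, this gives
\[ \|f_\X-h_a\|_\X^2\le a^{-s}n^{o(1)},\qquad\|f_\X\|_{L^2(\R^D)}^2\le Ca^{-D/2}\Rcal/\lambda\le n^{o(1)}.\]
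Let $B_R$ be the ball on which $na^{-D/2}\widetilde q\ge L^{2D+2}$. Then $\e^{-R^2/2}=a^{-s}n^{o(1)}$, and $R\le5\sqrt L$ by \eqref{assL}. Lemma~\ref{lemsampling}, applied to $f_\X-h_a$, shows that $\|(f-f_\X)1_{B_R}\|_{2,\Q}^2\le a^{-s}n^{o(1)}$. Outside this ball,
\[ \int_{\|x\|>R}(f^2+f_\X^2)\,d\Q\le\e^{-R^2/2}\big(\e^{CR}+\|f_\X\|_{L^2(\R^D)}^2\big)\le a^{-s}n^{o(1)}.\]

(ii): For $\alpha\le a$, the claim follows from \eqref{basic} and Lemma~\ref{leminverse}(ii). For $\alpha\ge a$ we use Lemma~\ref{lemcollapse}(i). By Fubini's theorem and Markov's inequality, with high probability the set $\{Z\ne0\}$ carries at most half of $\int_{\Omega_a}f^2d\Q$. On the rest of $\Omega_a$ we have $|f_\X|\le\e^{-L}$. With \eqref{far} and \eqref{tail2},
\[ \|f-f_\X\|_{2,\Q}\ge2^{-1/2}\|f1_{\{\|x\|>R_a\}}\|_{2,\Q}-2\e^{-L}\ge\e^{-R_a^2/4-CR_a}-2\e^{-L}.\]
Since $R_a^2=2s\log a+o(\log n)$, the right hand side is at least $a^{-s/2}n^{-o(1)}$.\qed

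\subsection{Parameters of high likelihood}

The first lemma shows that the penalty in \eqref{lik} stays bounded down to very short length scales.

\begin{lemma}\label{lemdet}
With high probability, $\log\det(I_n+\bm K/(n\lambda))\le Cn$ for all $\alpha\le n^{2/D}L^{-6}$, $\beta=0$ and $\lambda\ge\e^{-L}$.
\end{lemma}

\begin{proof}
Let $a=n^{2/D}L^{-6}$ and $p=\lceil L\rceil$. As $b=O(L)$, we have $\widetilde\Q[\|x\|>L]\le L^{-2}$. So, with high probability, at most $n/L$ sample points lie outside $B_L$. Cover $B_L$ by at most $C(L\sqrt a)^D$ grid cubes of side $1/\sqrt a$. Let $W\subset\R^n$ consist of the vectors $(g(X^{(i)})/\sqrt{w(X^{(i)})})_i$, where $g$ is a polynomial of degree less than $p$ on each of these cubes and is arbitrary elsewhere. Then
\[ \dim W\le C(L\sqrt a)^Dp^D+n/L\le Cn/L.\]
For a unit vector $v\perp W$, Lemma~\ref{lempoly} with $\beta=0$ gives
\[ v^\top\bm Kv=\sup_{\|h\|_{\alpha,0}\le1}\Big(\sum_iv_i\frac{h(X^{(i)})}{\sqrt{w(X^{(i)})}}\Big)^2\le Cnb^{D/2}\e^{-2L}\le n\lambda .\]
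Hence at most $Cn/L$ eigenvalues of $\bm K/(n\lambda)$ exceed $1$. All of them are bounded by the trace, which is at most $b^{D/2}\e^L\le\e^{2L}$.
\end{proof}

For a constant $C_2\ge13$, define
\[ a_*=n^{2/D}M^{-C_2},\qquad h_*=h_{a_*},\qquad\nu=La_*^{-s},\qquad\sigma_*^2=\max\Big(1,\sup_{a_*\le\alpha\le2a_*}\frac{\|h_*\|_{\alpha,0}^2}n\Big),\qquad\lambda_*=\frac\nu{n\sigma_*^2}.\]
By Lemma~\ref{lemdirect}, $\sigma_*=n^{o(1)}$, so that $\lambda_*=n^{-1-2s/D+o(1)}\ge n^{-A}$. If $\Sigma=\{1\}$, the integral in Lemma~\ref{lemdirect} is at most $M^C$, uniformly in $a\le n^{2/D}$. In that case we fix $C_2$ so large that $\sigma_*=1$. In both cases, $\Theta_n$ contains the set
\[ \Theta_*=[a_*,2a_*]\times\{0\}\times[\lambda_*,2\lambda_*]\times([\sigma_*,2\sigma_*]\cap\Sigma).\]
We also note that $\e^{-L}\le\sqrt\nu\le M^Cn^{-s/D}$.

\begin{lemma}\label{lemlik}
Let $f$ have smoothness $s$. There is a constant $C_3$ such that the following hold with high probability.
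\begin{enumerate}
\item[(i)] $\Lcal\le\log\nu+C_3$ on $\Theta_*$.
\item[(ii)] For any $\kappa\ge0$, every $\theta\in\Theta_n$ with $\Lcal(\theta)\le\log\nu+\kappa$ satisfies $\|f_\X-h_*\|_\X\le2\e^{\kappa/2}\sqrt\nu$.
\end{enumerate}
In particular, (ii) applies to every maximum likelihood parameter, with $\kappa=C_3+1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemdirect} and Markov's inequality, $\|f-h_*\|_\X^2\le\nu$ with high probability. On $\Theta_*$ we then have $\Rcal\le\nu+2\lambda_*n\sigma_*^2=3\nu$ and $\nu\le n\lambda\sigma^2\le8\nu$. So (i) follows from \eqref{lik} and Lemma~\ref{lemdet}. In (ii), the inequality in \eqref{lik} gives $\|f-f_\X\|_\X^2\le\Rcal\le\e^\kappa\nu$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thmscale}}

We prove the claim for all $\theta\in\Theta_n$ with $\Lcal(\theta)\le\log\nu+\kappa$, where $\kappa\ge0$ is any constant. On $B'$ we have
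\[ na_*^{-D/2}\widetilde q\ge cL^{13D/2}b^{-D/2}\ge L^{2D+2}.\]
So Lemma~\ref{lemsampling} applies with $G=B'$ and $a=a_*$. If $\alpha\le a_*$, then $f_\X-h_*\in\Gcal(a_*)$ by \eqref{basic}. Lemmas~\ref{lemlik}(ii) and \ref{lemdirect} now show that, with high probability, every such $\theta$ satisfies
\begin{equation}\label{alternative}
 \alpha>a_*\quad\text{or}\quad\|f-f_\X\|_{L^2(B')}\le C\sqrt\nu .
\end{equation}
Up to here we have not used exactness. If $\alpha>a_*$, we are done. Otherwise, Lemma~\ref{leminverse}(ii) gives $L^{-C}\max(\alpha,a_0)^{-s/2}\le C\sqrt L\,a_*^{-s/2}$. Since $a_*=n^{2/D-o(1)}$, this implies $\alpha\ge L^{-C}a_*$.\qed

\subsection{Proof of Theorem~\ref{thmlog}}

Let $a$ and $F$ be as in Lemma~\ref{lemcollapse}(ii). The event $F$ belongs to $\Fcal_t$. Hence $\|V_{\X,t}1_F\|_{1,\Q}\le\|f_\X1_F\|_{1,\Q}$. As $t=T$ or $f\ge0$, we also have $\|V_t1_F\|_{1,\Q}=\|f1_F\|_{1,\Q}$. By Lemma~\ref{lemcollapse}(ii) and \eqref{tail1}, with high probability,
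\begin{equation}\label{lower}
 \|V_t-V_{\X,t}\|_{1,\Q}\ge\|f1_F\|_{1,\Q}-\|f_\X1_F\|_{1,\Q}\ge\tfrac12\e^{-CR_a^2}-3a^{-1/4}\quad\text{whenever $\alpha\ge a$.}
\end{equation}
Here $C$ is the constant in \eqref{tail1}. By Theorem~\ref{thmscale} we can take $a=n^{2/D}M^{-C}$. Then $R_a^2\le Cb\log M=o(\log n)$, while $a^{-1/4}\le n^{-c}$. So the first term dominates, and \eqref{eqlog} follows.\qed

\subsection{Proof of Theorem~\ref{thmnorate}}

Let $0<s_1<s<s_2<s_3<m$. We use \eqref{alternative} and Lemma~\ref{leminverse}(i) with $s_1$ in place of $s$. There is a sequence $r\to0$ along which $\omega(r)\ge r^{s_2}$. For these $r$, take $n=\lceil r^{-Ds_3/s_1}\rceil$. Then
\[ \sqrt\nu=n^{-s_1/D+o(1)}=r^{s_3+o(1)}=o(\omega(r)).\]
With high probability, every maximum likelihood parameter thus satisfies either $\alpha>a_*$ or
\[ \sqrt{\max(\alpha,a_0)}\ge L^{-C}r^{-1+(s_2-s_1)/(m-s_1)}.\]
Given $\delta\in(0,1/2)$, we choose $s_1,s_2,s_3$ so close to $s$ that both alternatives imply $\alpha\ge a$, where $a=n^{2(1-\delta)/D}$. Then $R_a^2=(2b\delta+o(1))\log n$. So \eqref{lower} gives the lower bound $n^{-2Cb\delta-o(1)}-3n^{-1/(4D)}$, where $C$ does not depend on $\delta$. For small $\delta$ this exceeds $n^{-\varepsilon}$.\qed

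\subsection{Proof of Corollary~\ref{corbayes}}

By assumption, $\Pi_n[\Theta_*]\ge c\e^{-n}$. Let $\kappa=C_3+4$. By Lemma~\ref{lemlik}(i), the posterior mass of $\{\Lcal>\log\nu+\kappa\}$ is at most $C\e^n\e^{-2n}$. By the proof of Theorem~\ref{thmscale}, all other parameters satisfy $\alpha\ge a$, where $a=n^{2/D}M^{-C}$. Moreover, $\|f_\X\|_{1,\Q}\le C\e^L$ for every $\theta$, by \eqref{basic} and \eqref{entire}. So the posterior mean of $f_\X$ satisfies the bound of Lemma~\ref{lemcollapse}(ii) up to an additional term $C\e^{L-n}$. We conclude as in \eqref{lower}.\qed

\subsection{Proof of Theorem~\ref{thmdens}}

We choose $B'$ such that $q>0$ on $B'$, and read $b=1$ and $M=L$. The proof of Theorem~\ref{thmscale} used the Gaussian distribution in the following places only.
\begin{itemize}
\item In Lemma~\ref{lemdirect}. Summation over shells and the boundedness of $f$ still give $\|\Delta_u^mf\|_{2,\Q}\le C\|u\|^s$ for all $u$. The truncation error is now at most $C\e^{-c\rho}$, so we take $\rho=C_0\log a$. The lemma holds with $\|h_a\|_{\alpha,0}^2\le C\alpha^{D/2}(\log a)^D$.
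\item In Lemma~\ref{leminverse}, in Lemma~\ref{lemsampling} with $G=B'$, and in \eqref{alternative}. These need that $q\ge c$ on $B'$, and that $q$ varies by a factor of at most $2$ on small cubes that meet $B'$. Both follow from continuity.
\item In Lemma~\ref{lemdet}, which needs $\Q[\|x\|>L]\le L^{-2}$. This follows from the tail bound on $q$.
\end{itemize}
Hence, with high probability, every maximum likelihood parameter satisfies $\alpha\ge a$, where $a=n^{2/D}L^{-C}$. The bound $|c_j|\le\e^{2L}$ in \eqref{coef} follows from \eqref{basic} as before. So $|f_\X(x)|\le n\e^{2L-L^2}\le\e^{-L}$ for every $x$ that is farther than $r=L/\sqrt a$ from the sample.

Let $\varepsilon=1/(Lnr^D)$, which is a negative power of $L$. The density $q$ is continuous and vanishes at infinity, so it takes the value $\varepsilon$. By H\"older continuity there is a ball $G$ of radius $L^{-C}$ such that $\varepsilon/2\le q\le2\varepsilon$ on the concentric ball of twice that radius. As $r\le n^{-c}$, a given $x\in G$ lies within distance $r$ of the sample with probability at most $Cnr^D\varepsilon=C/L$. With high probability, such points carry at most half of $\Q[G]$. On the rest of $G$ we have $|f-f_\X|\ge c-\e^{-L}$. Since $\Q[G]\ge L^{-C}$, the theorem follows.\qed

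\subsection{Proof of Theorem~\ref{thmwide}}

Let $G=B_{5\sqrt L}$. As $25L/(2b)\le\log\log n$, we have $\widetilde q\ge cL^{-D/2-1}$ on $G$. Therefore
\[ n\overline\alpha^{-D/2}\widetilde q\ge cL^{11D/2-1}\ge L^{2D+2}\quad\text{on $G$,}\]
and Lemma~\ref{lemsampling} applies with $a=\overline\alpha$. With high probability, every maximum likelihood parameter satisfies $f_\X-h_*\in\Gcal(\overline\alpha)$ and $\|f_\X-h_*\|_\X\le C\sqrt\nu$, by \eqref{basic} and Lemma~\ref{lemlik}. Using \eqref{far} outside $G$, we obtain
\[ \|f-f_\X\|_{2,\Q}\le\|f-h_*\|_{2,\Q}+\sqrt2\|f_\X-h_*\|_\X+3\e^{-L}\le C\sqrt\nu\le M^Cn^{-s/D}.\]
The claim follows from \eqref{doob}.\qed

\begin{thebibliography}{KWTOS20}

\bibitem[BF22]{BF22} L.~Boudabsa and D.~Filipovi\'c. Machine learning with kernels for portfolio valuation and risk management. \emph{Finance Stoch.}, 26:131--172, 2022. arXiv:1906.03726.

\bibitem[CDL13]{CDL13} A.~Cohen, M.~A. Davenport, and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13:819--834, 2013.

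\bibitem[CM17]{CM17} A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.}, 3:181--203, 2017.

\bibitem[Duv]{Duv} D.~Duvenaud. The kernel cookbook: advice on covariance functions. Online notes.

\bibitem[ES13]{ES13} M.~Eberts and I.~Steinwart. Optimal regression rates for SVMs using Gaussian kernels. \emph{Electron. J. Stat.}, 7:1--42, 2013.

\bibitem[GL12]{GL12} R.~B. Gramacy and H.~K.~H. Lee. Cases for the nugget in modeling computer experiments. \emph{Stat. Comput.}, 22:713--722, 2012.

\bibitem[HS21]{HS21} A.~Hadji and B.~Szab\'o. Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? \emph{SIAM/ASA J. Uncertain. Quantif.}, 9:185--230, 2021.

\bibitem[KO23]{KO23} T.~Karvonen and C.~J. Oates. Maximum likelihood estimation in Gaussian process regression is ill-posed. \emph{J. Mach. Learn. Res.}, 24, 2023.

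\bibitem[KO26]{KO26} T.~Karvonen and C.~J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

\bibitem[KWTOS20]{KWTOS20} T.~Karvonen, G.~Wynne, F.~Tronarp, C.~J. Oates, and S.~S\"arkk\"a. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. \emph{SIAM/ASA J. Uncertain. Quantif.}, 8:926--958, 2020.

\bibitem[Nov88]{Nov88} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349. Springer, 1988.

\bibitem[PK26]{PK26} S.~Pramanick and T.~Karvonen. Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930, 2026.

\bibitem[QBL26]{QBL26} A.~Qaqish, S.~Banerjee, and D.~Li. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080, 2026.

\bibitem[RS17]{RS17} J.~Rousseau and B.~Szab\'o. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{Ann. Statist.}, 45:833--865, 2017.

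\bibitem[RW06]{RW06} C.~E. Rasmussen and C.~K.~I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem[RZ10]{RZ10} C.~Rieger and B.~Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. \emph{Adv. Comput. Math.}, 32:103--129, 2010.

\bibitem[SC08]{SC08} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem[SVZ13]{SVZ13} B.~Szab\'o, A.~W. van der Vaart, and J.~H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. \emph{Electron. J. Stat.}, 7:991--1018, 2013.

\bibitem[SZ03]{SZ03} S.~Smale and D.-X. Zhou. Estimating the approximation error in learning theory. \emph{Anal. Appl.}, 1:17--41, 2003.

\bibitem[Tec20]{Tec20} A.~L. Teckentrup. Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 8:1310--1337, 2020.

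\bibitem[Tro12]{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem[VZ09]{VZ09} A.~W. van der Vaart and J.~H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.}, 37:2655--2675, 2009.

\bibitem[VZ11]{VZ11} A.~W. van der Vaart and J.~H. van Zanten. Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.}, 12:2095--2119, 2011.

\bibitem[Wah85]{Wah85} G.~Wahba. A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. \emph{Ann. Statist.}, 13:1378--1402, 1985.

\bibitem[XS17]{XS17} W.~Xu and M.~L. Stein. Maximum likelihood estimation for a smooth Gaussian random field model. \emph{SIAM/ASA J. Uncertain. Quantif.}, 5:138--175, 2017.

\end{thebibliography}

\end{document}
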